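# A nearly tight bounded-round simulation theorem for every network, and a quantum lower bound on random walks in multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nanongkai, Das Sarma and Pandurangan [PODC'11] proved that a random walk of length $\ell$ on a multigraph of diameter $D$ can require $\Omega(\sqrt{\ell D})$ rounds in the CONGEST model. Their main tool turns a $T$-round algorithm on a specially built network into a two-party protocol with $O(T/D)$ rounds and little communication. We ask how far this tool, and the bound it yields, can be improved.

We determine the best possible simulation on *every* undirected network, up to a logarithmic factor in the running time. Let $B=\Theta(\log n)$ be the bandwidth. Let $\Phi$ be the number of pairs of packets, one from each terminal, that can be brought within $T/r$ hops of each other in $T$ rounds. Every function computable in $T$ rounds has an $r$-round protocol with $B\Phi$ bits. Conversely, if $\Phi$ is polynomially bounded, some Boolean function computable in $O(T\log n)$ rounds needs $B\Phi$ bits in every randomized $r$-round protocol.

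The simulation extends to quantum networks if the two parties are helped by a Server. We prove a bounded-round lower bound for pointer chasing in that model. It implies that the $\Omega(\sqrt{\ell D})$ bound holds against *quantum* algorithms with arbitrary prior entanglement, whenever $D\ge 20$, $\ell\ge 100D$ and $n\ge c\,\ell^{2+32/D}\log^2 n$ for a constant $c$. As in the earlier work, the hard instances are multigraphs with exponentially large multiplicities.

**Keywords:** Distributed algorithms, Lower bounds, Communication complexity, Random walks, Quantum networks.

## 1 Introduction

Many lower bounds for bandwidth-limited networks are proved by simulation. Two parties imitate a fast distributed algorithm while exchanging few bits, and this contradicts a communication lower bound. Nanongkai, Das Sarma and Pandurangan [14] found that on a suitable network the parties can also make do with few *rounds*. This is how the diameter became a multiplicative factor in their bound for random walks.

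Their argument is tied to one network. It also relies on both parties keeping copies of the same node states, which is impossible in a quantum network. This paper removes both restrictions. We first fix the model and the problems, and then state the results.

### 1.1 Distributed computing model

A network is a connected undirected multigraph $G$ on a set $V$ of $n$ nodes. We write $\mu(u,v)$ for the number of parallel edges between $u$ and $v$, and $\mu(X,Y)=\sum_{u\in X,v\in Y}\mu(u,v)$. Distances are measured in hops.

Computation proceeds in synchronous rounds. In each round, every edge carries one message of $B=\Theta(\log n)$ bits in each direction, which is enough to hold an identifier. Local computation is free and the nodes share public coins. Running time is the worst-case number of rounds.

In the *quantum* model [7], a message consists of $B$ qubits and nodes perform arbitrary quantum operations. The nodes may start with any entangled state that does not depend on the input.

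### 1.2 Problems

**Two-terminal computation.** Fix $G$ and two nodes $s\neq t$, all known to every node. Node $s$ receives $x$, node $t$ receives $y$, and $t$ must output $f(x,y)$ with error at most $1/3$.

In the corresponding two-party problem, Alice has $x$ and Bob has $y$ and gives the output. A round consists of a message from Alice and a reply from Bob. Let $R^r(f)$ be the least number of bits in an $r$-round public-coin protocol with error $1/3$. The best simulation theorem that holds on $(G,s,t)$ is described by

$$\mathrm{Sim}(T,r)=\sup\{R^r(f): f\text{ is Boolean and computable on }G\text{ in }T\text{ rounds}\}.$$

**Random walks.** A walk at $u$ moves to $v$ with probability proportional to $\mu(u,v)$. Each node knows the multiplicities of its own edges. Given a source and a length $\ell$, there are three versions of the task [14]:

1. The destination outputs the identifier of the source.
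2. The source outputs the identifier of the destination.
3. Every node outputs its positions in the walk.

An algorithm has *error* $\epsilon$ if its joint output is within total variation distance $\epsilon$ of the correct distribution.

### 1.3 Previous work and our results

Building on [16, 6], Das Sarma et al. [4] proved a simulation theorem for a particular family of networks, with no limit on the number of rounds. Chattopadhyay, Langberg, Li and Rudra [3] treated arbitrary networks. They used a minimum cut in the time-expanded graph to bound the cost of simulation by the amount of data that can be routed from $s$ to $t$. The moving cuts of [8] are closely related. None of these results saves rounds.

Theorem 2.3 of [14] does save rounds. On a network $G(\Gamma,\kappa,\Lambda)$ of diameter $D=\Theta(\kappa\Lambda)$, it gives $\mathrm{Sim}(T,O(T/D))=O(\kappa BT)$ for $T\le\kappa\Lambda^\kappa$. Its authors remark that the proof does not appear to carry over to the networks used before. This leaves open which networks allow a saving, and how large it can be. The answer is given by the following quantity.

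**Definition.** A *$(T,\Delta)$-route* is a pair of node sequences $s=u_0,u_1,\dots,u_T$ and $t=v_0,v_1,\dots,v_T$ in which consecutive nodes are equal or adjacent, and $\mathrm{dist}(u_T,v_T)\le\Delta$. A multiset of routes is *feasible* if, for every $\tau$ and all adjacent $a,b$, at most $\mu(a,b)$ routes have $(u_{\tau-1},u_\tau)=(a,b)$ and at most $\mu(a,b)$ routes have $(v_{\tau-1},v_\tau)=(a,b)$. The *rendezvous number* $\Phi(T,\Delta)$ is the largest size of a feasible multiset. It may be infinite.

**Theorem 1.1.** *Let $G$ be any network with terminals $s,t$. Let $1\le r\le T$ be integers, and put $\Phi=\Phi(T,\lfloor T/r\rfloor)$.*

*(a) $\mathrm{Sim}(T,r)\le B\Phi$.*

*(b) For every fixed integer $a\ge1$ there is a constant $c$, independent of $G$, $T$ and $r$, such that*
$$\mathrm{Sim}(cT\log n,\,r)\ge B\min\{\Phi,n^a\}.$$

So whenever $\Phi$ is polynomially bounded,

$$\mathrm{Sim}(T,r)\ \le\ B\,\Phi(T,\lfloor T/r\rfloor)\ \le\ \mathrm{Sim}(O(T\log n),r).$$

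Apart from the logarithmic factor in time, no simulation of any kind can improve on part (a), on any network.

We now turn to random walks. Das Sarma, Nanongkai, Pandurangan and Tetali [5] gave a classical $\tilde O(\sqrt{\ell D})$-round algorithm. The classical $\Omega(\sqrt{\ell D})$ lower bound of [14] is stated for $\ell\le(n/(D^3\log n))^{1/4}$.

For quantum networks, Elkin, Klauck, Nanongkai and Pandurangan [7] reduce to the *Server model*, in which a third party with no input sends messages for free. They leave open whether this model is equivalent to the two-party one. Their lower bounds do not depend on the number of rounds, so they give no factor that grows with $D$. Le Gall and Magniez [11] and Magniez and Nayak [12] do exploit rounds, for set disjointness on a line of small bandwidth. We know of no earlier quantum lower bound for random walks in which $D$ appears multiplicatively.

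**Theorem 1.2.** *There is a constant $c$ with the following property. Let $n,D,\ell$ be integers with*
$$D\ge20,\qquad \ell\ge100D,\qquad n\ge c\,\ell^{2+32/D}\log^2n .$$
*Then there is a family of $n$-node multigraphs of diameter $D$ on which every quantum algorithm that performs a walk of length $\ell$ with error at most $1/2$ needs more than $\sqrt{\ell D}/10$ rounds. This holds for all three versions and with arbitrary prior entanglement. All members of the family have the same underlying simple graph, which the nodes may know.*

For $D\ge\log n$, the theorem covers lengths up to order $\sqrt n/\log n$. For classical algorithms, the range in [14] can also be enlarged by substituting the pointer chasing bound of Yehudayoff [18]. Our multiplicities, like those of [14], are exponential in $\ell$, and we make no claim about walks on simple graphs.

### 1.4 Techniques and proof overview

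The dual of a set of routes is a pair of growing regions around $s$ and $t$ that stay more than $\Delta$ apart and let few messages escape. We call such a pair a *moat*. Each party needs only the messages that escape from the other's region, and the gap lets it run $\Delta$ steps ahead without hearing from the other. This combines the time-expanded cut of [3] with the look-ahead idea of [14]. A moat also gives a quantum simulation in which no state is copied. Both simulations are in Section 2.

For the converse, we use the routes to store a large table in the network. Each entry is split into two shares that end up close together, so any single entry can be read quickly. We group the entries into disjoint clusters of small radius and chase a pointer through permutations in every cluster. A protocol with too few rounds must in effect read a constant fraction of the whole table. We prove this for query algorithms and transfer it with the lifting theorem of [2]. This is Section 3.

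Section 4 shows that pointer chasing [15] is hard in the quantum Server model. As in the two-party bounds of Klauck et al. [10] and Jain, Radhakrishnan and Sen [9], we use Uhlmann's theorem to replace a pointer by a fresh random value. As in [12], we charge only for qubits that leave a party holding an input. Each replacement is made conditionally on that player's later tables. This lets the errors add up, while all replacements draw on a single information budget.

Section 5 builds a network with a wide moat and forces the walk to follow the pointers. It uses the geometrically growing multiplicities of [5, 14].

## 2 From distributed algorithms to bounded-round protocols on every network

### 2.1 Terminology

A *$(T,\Delta)$-moat* consists of node sets

$$s\in X_0\subseteq X_1\subseteq\dots\subseteq X_T,\qquad t\in Y_0\subseteq Y_1\subseteq\dots\subseteq Y_T$$

with $\mathrm{dist}(X_T,Y_T)>\Delta$.

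An *$X$-leak of round $\tau$* is a message sent in round $\tau$ from $X_{\tau-1}$ to $V\setminus X_\tau$. We define $Y$-leaks in the same way. The *leakage* of the moat is the total number of leaks,

$$\sum_{\tau=1}^T\big(\mu(X_{\tau-1},V\setminus X_\tau)+\mu(Y_{\tau-1},V\setminus Y_\tau)\big).$$

**Lemma 2.1.** *$\Phi(T,\Delta)$ equals the minimum leakage of a $(T,\Delta)$-moat, and is infinite if no moat exists.*

*Proof.* Form a directed graph with vertices $(v,\tau)^+$ and $(v,\tau)^-$ for $v\in V$ and $0\le\tau\le T$. It has three kinds of arcs.

- For adjacent $a,b$, the arcs $(a,\tau-1)^+\to(b,\tau)^+$ and $(b,\tau)^-\to(a,\tau-1)^-$ have capacity $\mu(a,b)$.
- The same arcs with $a=b$ have infinite capacity.
- If $\mathrm{dist}(a,b)\le\Delta$, the arc $(a,T)^+\to(b,T)^-$ has infinite capacity.

Paths from $(s,0)^+$ to $(t,0)^-$ are exactly the routes. By integrality, the maximum flow is $\Phi(T,\Delta)$.

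For a cut with source side $W$, put $X_\tau=\{v:(v,\tau)^+\in W\}$ and $Y_\tau=\{v:(v,\tau)^-\notin W\}$. The cut avoids all infinite arcs exactly when these sets form a moat, and its capacity is then the leakage. The max-flow min-cut theorem completes the proof. ∎

For the rest of this section, fix a $(T,\Delta)$-moat of leakage $\Phi$ and a $T$-round algorithm. The input of any node in $X_0$ may depend on $x$, and that of any node in $Y_0$ may depend on $y$. All other inputs are fixed.

### 2.2 The classical simulation

**Theorem 2.2.** *If the algorithm is classical, Bob can obtain the output of $t$ by a public-coin protocol with $\lceil T/(\Delta+1)\rceil$ rounds and at most $B\Phi$ bits.*

*Proof.* Fix the public coins, and suppose Alice knows the $Y$-leaks of rounds $1,\dots,\tau$.

For every $\sigma\le\tau$, she can compute the state at time $\sigma$ of each node outside $Y_\sigma$. This is clear for $\sigma=0$. For $\sigma>0$, such a node is also outside $Y_{\sigma-1}$. Each message it receives in round $\sigma$ either comes from outside $Y_{\sigma-1}$ or is a $Y$-leak, so the claim follows by induction.

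Every node within distance $\Delta$ of $X_T$ lies outside $Y_T$. Alice can therefore compute the states of $X_T$ up to time $\tau+\Delta$, and hence all $X$-leaks up to round $\tau+\Delta+1$. The same holds for Bob with $X$ and $Y$ exchanged.

The parties speak alternately, starting with Alice. The $j$-th message contains the sender's leaks of rounds up to $\min\{T,j(\Delta+1)\}$ that have not yet been sent. By induction on $j$, the sender can compute them.

After $\lceil T/(\Delta+1)\rceil$ messages from Alice, Bob has all the $X$-leaks. Since $t\notin X_T$, he knows its final state. Each leak was sent at most once. ∎

Theorem 1.1(a) follows from Lemma 2.1 and Theorem 2.2 with $\Delta=\lfloor T/r\rfloor$.

**Example 2.3.** Take either of the networks $F(\Gamma,\kappa,\Lambda)$ and $G(\Gamma,\kappa,\Lambda)$ of [14], with $\kappa$ an integer. The first is essentially the network of [16]. Their nodes carry subscripts in $[-J,J]$, where $J=\kappa\Lambda^\kappa$.

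Let $X_\tau$ contain $s$ and all nodes of subscript less than $-J+\tau$, and define $Y_\tau$ symmetrically. An edge changes the subscript by at most $\Lambda^{\kappa-1}$, so this is a $(T,\kappa\Lambda)$-moat for $T\le J/2$. Only edges of the $\kappa$ highways change the subscript by more than one, and each highway contributes at most one leak per side per round. Hence $\Phi(T,\kappa\Lambda)\le2\kappa T$. The saving of [14] is thus already available on the unmodified network.

**Example 2.4.** A large diameter does not by itself save rounds. Take an $s$–$t$ path with $2q+1$ links. Give the middle link multiplicity $1$ and all others multiplicity $N=\mathrm{poly}(n)$. For $T\ge q$ we have $\Phi(T,0)\le2T$, but $\Phi(T,1)\ge N$. By Theorem 1.1(b), some function computable in $O(T\log n)$ rounds needs $BN$ bits even in a $T$-round protocol.

### 2.3 The quantum simulation

A *Server protocol* [7] involves Alice with input $x$, Bob with input $y$, and a Server that starts with a fixed quantum state. We call Alice and Bob the *players*, and we divide the protocol into *phases*.

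In an odd phase, only Alice and the Server act, and they may exchange any number of quantum messages. In an even phase, only Bob and the Server act. The schedule and the message lengths are fixed in advance. The *cost* is the number of qubits sent by the players. The Server's messages are free.

**Theorem 2.5.** *If the algorithm is quantum, it is simulated exactly by a Server protocol of cost at most $B\Phi$ with at most $\lfloor T/(\Delta+1)\rfloor+2$ phases. At the end, Alice holds the memory of $s$ and Bob holds that of $t$.*

*Proof.* Defer all measurements and view the algorithm as a circuit with gates $(v,\tau)$ for $0\le\tau\le T$. Gate $(v,\tau)$ takes the memory of $v$ and the messages it received in round $\tau$. It produces the new memory and the messages of round $\tau+1$. Gate $(v,0)$ also writes the input of $v$ into its memory.

Assign $(v,\tau)$ to Alice if $v\in X_\tau$, to Bob if $v\in Y_\tau$, and to the Server otherwise. The sets grow with $\tau$, so a player's memory wires stay with that player. The wires from a player's gates to anyone else's gates are therefore exactly the leaks.

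Define the phase of a gate as the least positive integer that satisfies two conditions:

- It is at least the phase of every predecessor of the gate.
- It is odd if the gate is Alice's, and even if the gate is Bob's.

Execute the gates in order of phase, and by time within a phase. The Server initially holds the shared entangled state. A player sends each leak to the Server as soon as it is produced. The Server hands a wire to a player just before that player uses it. This is a Server protocol of cost at most $B\Phi$.

It remains to count phases. Start at a gate of phase $j\ge2$ and move to predecessors of the same phase for as long as possible. The gate reached belongs to a player, since only the parity condition can raise a phase. If $j\ge3$, that gate has a predecessor of phase $j-1$.

Repeating this gives a directed path through players' gates of phases $2,3,\dots,j$. Their nodes lie alternately in $Y_T$ and $X_T$. A wire moves at most one hop per time step, so $(j-2)(\Delta+1)\le T$. ∎

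## 3 From routes to hard functions

In this section we prove Theorem 1.1(b). We need a hard query problem, a lifting theorem and a clustering of the routes.

### 3.1 A function that is hard with few batches

A query algorithm works in $R$ *batches* if it reads $R$ sets of cells one after another, choosing each set from the earlier answers.

**Lemma 3.1.** *Let $M,R\ge1$ and $\lambda\ge\max\{1,\log_2M\}$ be integers. There is a Boolean function $h_M$ of a table of $M$ cells of $\lambda$ bits each, and a distribution on tables, such that:*

*(i) $h_M$ can be computed by reading at most $80R$ cells adaptively;*

*(ii) every randomized $R$-batch algorithm that is correct with probability at least $3/5$ under the distribution reads at least $M/1000$ cells in expectation.*

*Proof.* Put $k=40R$. If $M<2k$, let $h_M$ be the parity of the first bits of all cells, and take the uniform distribution. An algorithm with success $3/5$ must read every cell with probability at least $1/5$, so both claims hold.

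Now let $M\ge2k$, and let $w\ge2$ be the power of two with $M/(2k)<w\le M/k$. Arrange $kw$ of the cells in $k$ layers. The first $\log_2 w$ bits of cell $(i,p)$ encode a value $\pi_i(p)\in[w]$. Put $z_0=1$ and $z_i=\pi_i(z_{i-1})$, and let $h_M$ be the parity of $z_k$. This gives (i).

For (ii), let the $\pi_i$ be independent uniform permutations, and set all unused bits to zero. Consider first a deterministic algorithm, and let $Q$ be the number of cells it reads. Call $(i,z_{i-1})$ the *key cell* of layer $i$. The *frontier* is the first key cell not yet revealed. We reveal the table by two rules.

- Answer each batch one unrevealed cell at a time. Choose the frontier only if it is the last unrevealed cell of the batch.
- As soon as a layer has at least $w/11$ revealed cells, reveal the whole layer.

Between steps, the layers are independent and uniform subject to the revealed values. Suppose the frontier is in layer $j$. Then $z_j$ is uniform over more than $10w/11$ values and is independent of the later layers. Those layers are permutations, so

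$$\Pr[z_i=p\mid\text{revealed values}]\le 1.1/w\qquad\text{for all }i\ge j\text{ and }p\in[w].\tag{1}$$

A key cell can be revealed in three ways.

- It is chosen as the frontier. This happens at most once per batch.
- It is chosen while it is not the frontier. It then lies in a layer after $j$, so by (1) each such step hits a key cell with probability at most $1.1/w$.
- Its whole layer is revealed. This happens to at most $11Q/w$ layers.

Let $\mathcal E$ be the event that all key cells are revealed by the end. Adding the three contributions gives

$$k\Pr[\mathcal E]\le R+12.1\,\mathbb E[Q]/w.$$

If $\mathcal E$ fails, then by (1) the output is correct with conditional probability at most $0.55$. Hence

$$\Pr[\text{correct}]\le0.55+\frac1{40}+\frac{12.1\,\mathbb E[Q]}{kw}.$$

Averaging over coins extends this inequality to randomized algorithms. Success $3/5$ then forces $\mathbb E[Q]\ge kw/484>M/1000$. ∎

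Let $\mathrm{IP}_b$ be the inner product modulo $2$ of two $b$-bit strings. For $h:\{0,1\}^K\to\{0,1\}$, put

$$(h\circ\mathrm{IP}_b)(x,y)=h\big(\mathrm{IP}_b(x_1,y_1),\dots,\mathrm{IP}_b(x_K,y_K)\big).$$

Since $\mathrm{IP}_b$ has discrepancy at most $2^{-b/2}$, the following is a special case of the round-preserving lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi.

**Theorem 3.2** ([2, Theorem 5.1]). *There are constants $c_0,c_1\ge1$ such that the following holds for $K\ge2$ and $b\ge c_0\log_2K$. Suppose $h\circ\mathrm{IP}_b$ has a public-coin protocol with error $1/3$, $R$ messages and $C\le2bK$ bits, whose transcript determines the output. Then $h$ has a randomized $R$-batch algorithm with error at most $2/5$ that reads at most $c_1(C/b+1)$ bits.*

### 3.2 Clustering the routes

**Lemma 3.3.** *Given $N\ge1$ routes with parameters $(T,\Delta)$, there are node-disjoint rooted trees in $G$, each of depth at most $\Delta(1+\log_2N)$, such that at least $N/2$ routes have $u_T$ and $v_T$ in a common tree.*

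*Proof.* We use ball growing [1]. For each route, fix a shortest path from $u_T$ to $v_T$ and call it the route's *bridge*. Start with $H=G$. A route is *alive* if its bridge lies in $H$.

While some route is alive, choose a node $o$ on its bridge. Let $n_j$ be the number of alive routes whose bridges lie in the ball of radius $j\Delta$ around $o$ in $H$. We have $n_1\ge1$ and $n_j\le N$ for all $j$. So some $j$ with $1\le j\le1+\log_2N$ satisfies $n_{j+1}\le2n_j$.

Output a breadth-first tree of the ball of radius $j\Delta$, assign those $n_j$ routes to it, and delete the ball from $H$. Every alive bridge that meets the deleted ball lies in the ball of radius $(j+1)\Delta$. Hence at most $2n_j$ routes cease to be alive, and at least half of them have been assigned. ∎

### 3.3 Proof of Theorem 1.1(b)

Put $\Delta=\lfloor T/r\rfloor$ and $N=\min\{\Phi,n^a\}$. We may assume $N\ge1$. Apply Lemma 3.3 to a feasible multiset of $N$ routes, and let $N_j\ge1$ be the number of routes assigned to tree $j$.

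Put $m=\lceil6000c_1\rceil$, $R=2r$ and $\lambda=\lceil\log_2(mN)\rceil$. Give tree $j$ its own table of $M_j=mN_j$ cells, with $m$ cells attached to each of its routes. Let $h$ be the XOR of the functions $h_{M_j}$ of Lemma 3.1. It has $K=\lambda\sum_jM_j\ge N$ input bits. Finally, let

$$b=\max\{B,\lceil c_0\log_2K\rceil\}=O(\log n),\qquad f=h\circ\mathrm{IP}_b .$$

**Claim 3.4.** *The function $f$ can be computed on $G$ in $O(T\log n)$ rounds.*

*Proof.* The part of $x$ that belongs to one route has $m\lambda b$ bits, which is $O(\log n)$ messages. By repeating the feasible schedule $O(\log n)$ times, $s$ delivers each part to the node $u_T$ of its route. Then $t$ delivers the parts of $y$ to the nodes $v_T$ in the same way.

The root of a tree can now read any of its cells in $O((\Delta+1)\log n)$ rounds. It broadcasts the index of the cell in the tree, and the two holders pipeline their shares back. Each root needs at most $160r$ reads to evaluate $h_{M_j}$. The trees are disjoint, so they work in parallel. Since $r(\Delta+1)\le2T$, this takes $O(T\log n)$ rounds.

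Each root then sends its result to the node $v_T$ of one of its routes. The results travel backwards along these routes to $t$ in $T$ rounds, and $t$ outputs their XOR. ∎

**Claim 3.5.** *$R^r(f)\ge BN$.*

*Proof.* Take an $r$-round protocol with $C$ bits, and let Bob append the output to his last message. If $C+1>2bK$, the claim is immediate. Otherwise, Theorem 3.2 gives an $R$-batch algorithm for $h$ with error at most $2/5$ that touches at most $c_1((C+1)/b+1)$ cells.

Run it on independent tables drawn as in Lemma 3.1. For each $j$, it yields an algorithm for $h_{M_j}$ with the same error: sample the other tables privately and cancel their values from the output. So it touches at least $M_j/1000$ cells of table $j$ in expectation. Summing over $j$,

$$c_1\Big(\frac{C+1}{b}+1\Big)\ge\frac{mN}{2000}\ge3c_1N .$$

Thus $C+1\ge2bN$, and so $C\ge BN$. ∎

The two claims prove Theorem 1.1(b).

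## 4 The pointer chasing problem in the Server model

Let $f_1,\dots,f_k:[w]\to[w]$ be independent uniform functions. Alice holds those with odd index and Bob holds those with even index. Put $Z_0=1$ and $Z_i=f_i(Z_{i-1})$. The obvious protocol announces $Z_i$ in phase $i$. We show that the Server does not help to get ahead of it.

**Theorem 4.1.** *Consider a quantum Server protocol with $k-1$ phases and cost $C$, in which the player who does not hold $f_k$ outputs a guess for $Z_k$. The guess is correct with probability at most*
$$\big(1+\sqrt{2kC}\big)^2/w .$$

We measure information in nats, and write $\mathrm{Fid}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Besides the chain rule and data processing, we use four standard facts. See [17], and [13] for (Q2).

- **(Q1)** Let unit vectors $\alpha,\beta$ on registers $\mathsf{AO}$ have reduced states $\rho,\sigma$ on $\mathsf O$. Then some unitary $V$ on $\mathsf A$ satisfies $\|\alpha-V\beta\|^2=2-2\,\mathrm{Fid}(\rho,\sigma)$. This is Uhlmann's theorem.
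- **(Q2)** The relative entropy satisfies $S(\rho\|\sigma)\ge-2\ln\mathrm{Fid}(\rho,\sigma)\ge2-2\,\mathrm{Fid}(\rho,\sigma)$.
- **(Q3)** If $A_1,\dots,A_w$ are independent classical variables, then $\sum_pI(A_p:\mathsf O)\le I(A_1\cdots A_w:\mathsf O)$.
- **(Q4)** Adding one qubit to $\mathsf O$ raises $I(A:\mathsf O)$ by at most $2\ln2<2$.

*Proof of Theorem 4.1.* Purify the protocol. Store $f_i$ in a register $\mathsf F_i$, held by its owner and initially in uniform superposition. Let $\phi_0$ be the initial state.

Phase $i$ is a unitary $U_i$ on the registers of the Server and the owner of $f_i$. It uses table registers only as controls. Put $U_k=I$. Let $C_i$ be the number of qubits sent by the player in phase $i$, with $C_k=0$.

Write $\mathsf G_i=(\mathsf F_{i+2},\mathsf F_{i+4},\dots)$ for the later tables of the owner of $f_i$. This player is idle in phase $i-1$, and so holds the same registers before and after it. Let $\mathsf O_i$ consist of all the *other* registers at that time, including the other player's tables. For $i=1$, this refers to the start of the protocol.

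**The real state.** Let $z=(z_1,\dots,z_k)$ be uniform in $[w]^k$, and put $z_0=1$. For a vector $\xi$ that depends on $z$, define the norm

$$\|\xi\|_*=\big(\mathbb E_z\|\xi\|^2\big)^{1/2}.$$

Let $\Pi_i$ be $\sqrt w$ times the projector onto $f_i(z_{i-1})=z_i$. For every value of $z_{i-1}$,

$$\mathbb E_{z_i}\,\Pi_i^2=I.\tag{2}$$

Each $\Pi_i$ commutes with every $U_j$, so

$$\psi:=\Pi_k\cdots\Pi_1\,U_k\cdots U_1\,\phi_0=U_k\Pi_k\cdots U_1\Pi_1\,\phi_0 .$$

Let $M_q$ project the output register onto $q$. The success probability is exactly $\|M_{z_k}\psi\|_*^2$.

**The ideal state.** We replace each $\Pi_i$ by a unitary $V_i$, and set

$$\phi_i=U_iV_i\,\phi_{i-1},\qquad\phi_{-1}=\phi_0,\qquad U_0=V_0=I.$$

The unitary $V_i$ will depend only on $z_1,\dots,z_i$. It will act only outside $\mathsf O_i$, and it will use $\mathsf G_i$ only as a control.

Suppose $V_1,\dots,V_{i-1}$ have been defined. The operations that produce $\phi_{i-2}$ use $\mathsf F_i\mathsf G_i$ at most as controls. Measuring these registers in $\phi_{i-2}$ therefore gives a uniform outcome $(f,g)$.

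Let $\rho_{f,g}$ be the resulting state of $\mathsf O_i$. Let $\rho_g$ be its average over all $f$, and let $\rho_g^{p,q}$ be its average over those $f$ with $f(p)=q$. For this ensemble, define

$$I_i=I(\mathsf F_i:\mathsf O_i\mid\mathsf G_i),\qquad J_i=I(\mathsf F_i\mathsf G_i:\mathsf O_i).$$

All these objects depend only on $z_1,\dots,z_{i-2}$.

Let $\phi^g$ be the normalized component of $\phi_{i-2}$ with $\mathsf G_i=g$. It purifies $\rho_g$. The vector $\Pi_i\phi^g$ is a unit vector that purifies $\rho_g^{z_{i-1},z_i}$. By (Q1) and (Q2), some unitary $V^g$ on the registers outside $\mathsf O_i\mathsf G_i$ satisfies

$$\|(\Pi_i-V^g)\phi^g\|^2\le S\big(\rho_g^{z_{i-1},z_i}\,\big\|\,\rho_g\big).\tag{3}$$

Define $V_i=\sum_g|g\rangle\langle g|\otimes V^g$. It has the three promised properties.

**Claim 4.2.** *$\|(\Pi_i-V_i)\phi_{i-1}\|_*^2\le\mathbb E_z[I_i]/w$.*

*Proof.* The unitary $U_{i-1}V_{i-1}$ acts within $\mathsf O_i$, so it commutes with $\Pi_i-V_i$. We may therefore replace $\phi_{i-1}$ by $\phi_{i-2}$ without changing the norm.

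Fix $z_1,\dots,z_{i-1}$. Averaging (3) over $g$ and $z_i$ gives the upper bound $I(\mathsf F_i(z_{i-1}):\mathsf O_i\mid\mathsf G_i)$. For $i=1$ this is zero. For $i\ge2$, the index $z_{i-1}$ is uniform and $\phi_{i-2}$ does not depend on it. By (Q3), the average over $z_{i-1}$ is at most $I_i/w$. ∎

**Claim 4.3.** *For every $z$, $\sum_{i=1}^kI_i\le2C$.*

*Proof.* By the chain rule, $I(\mathsf G_i:\mathsf O_i)=J_i-I_i$ in the state $\phi_{i-2}$. As the state evolves to $\phi_i$, we follow the information that the registers not held by the owner of $f_i$ have about the measured value of $\mathsf G_i$.

- The unitary $U_{i-1}V_{i-1}$ and the Server's gates act within those registers, so they preserve the information.
- The unitary $V_i$ and the owner's gates act outside those registers and use $\mathsf G_i$ only as a control, so they also preserve it.
- A message from the Server to the owner cannot increase it, by data processing.
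- Each qubit sent by the owner adds at most $2$, by (Q4).

Since $\mathsf G_i=\mathsf F_{i+2}\mathsf G_{i+2}$, we obtain

$$J_{i+2}\le J_i-I_i+2C_i,$$

where $J_{k+1}=J_{k+2}=0$. Also $J_1=J_2=0$, because the tables start out unentangled with everything else. Summing over $i$ proves the claim. ∎

**Comparing the two states.** Put

$$\psi_i=U_k\Pi_k\cdots U_{i+1}\Pi_{i+1}\,\phi_i,$$

so that $\psi_0=\psi$ and $\psi_k=\phi_k$. Then

$$\psi_{i-1}-\psi_i=U_k\Pi_k\cdots U_{i+1}\Pi_{i+1}\,U_i(\Pi_i-V_i)\phi_{i-1}.$$

Average the squared norm over $z_k,z_{k-1},\dots,z_{i+1}$ in this order, using (2) each time. This gives $\|\psi_{i-1}-\psi_i\|_*=\|(\Pi_i-V_i)\phi_{i-1}\|_*$. By the two claims and the Cauchy–Schwarz inequality,

$$\|\psi-\phi_k\|_*\le\sum_{i=1}^k\sqrt{\mathbb E_z[I_i]/w}\le\sqrt{2kC/w}.$$

Finally, $\phi_k=V_k\phi_{k-1}$. The unitary $V_k$ does not touch the output register, and $\phi_{k-1}$ does not depend on $z_k$. Hence $\|M_{z_k}\phi_k\|_*^2\le1/w$. The triangle inequality now gives

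$$\|M_{z_k}\psi\|_*\le\big(1+\sqrt{2kC}\big)/\sqrt w,$$

which proves the theorem. ∎

## 5 Proof of the random walk lower bound

In this section we prove Theorem 1.2. Set

$$T=\lfloor\sqrt{\ell D}/4\rfloor,\qquad\Delta=\lfloor D/2\rfloor,\qquad L=2(T+1)+\Delta,\qquad k=\lfloor\ell/L\rfloor,$$

$$h=\min\{\lfloor D/16\rfloor,\lceil\log_2(T+1)\rceil\},\qquad d=\lceil(T+1)^{1/h}\rceil,$$

$$C=2BThd,\qquad w=32kC.$$

The assumptions $D\ge20$ and $\ell\ge100D$ give

$$T\ge2D,\qquad T\ge\sqrt{\ell D}/5,\qquad T+1\le\ell,\qquad 2T\le L\le3T.$$

Since $\ell\ge16T^2/D$, we have

$$k-1\ \ge\ \frac{16T}{3D}-2\ \ge\ \frac{2T}{D}+2\ \ge\ \frac{T}{\Delta+1}+2.\tag{4}$$

Moreover, either $d=2$ or $h\ge D/32$. In both cases $hd=O(\ell^{32/D}\log n)$.

**The underlying graph.** Take disjoint paths $P_{i,p}$ for $0\le i\le k$ and $p\in[w]$. Each path has one node in each of the *columns* $0,\dots,L-1$. Make column $0$ a clique, and likewise column $L-1$.

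As in [6], we shorten distances with trees. Take the complete $d$-ary tree of depth $h$, and keep its leftmost $T+1$ leaves and their ancestors. Call the root $s$. For $0\le j\le T$, join leaf $j$ to every node of column $j$. Attach a mirror image of this tree, with root $t$, to the last $T+1$ columns. The $\Delta$ middle columns have no shortcuts.

The paths contain

$$(k+1)wL\le128k^2LT\,Bhd\le64\,\ell^2Bhd$$

nodes, and the trees contain at most $2(h+1)(T+1)$. If $c$ is large enough, the total is at most $n/2$. The remaining nodes, of which there are at least $D$, are called *spare*.

**Lemma 5.1.** *The spare nodes can be attached as a tree hanging from $s$ so that the diameter is exactly $D$.*

*Proof.* First attach them all as leaves of $s$. Call the first $T+1$ columns, their tree and the spare nodes the left part, and define the right part similarly. Every node of a part is within distance $h+1$ of its root.

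A node of a part thus reaches any node of that part within $2h+2$ hops. It reaches any node of the graph within $\Delta+4h+5$ hops. Two nodes of the middle columns are within $\Delta+3$ hops of each other, through the innermost leaf on one of the two sides. So the diameter is at most

$$\Delta+4h+5\le 3D/4+5\le D.$$

Now move the spare nodes one at a time to the end of a single path hanging from $s$. Each move raises the diameter by at most one, and after all moves it is at least $D$. Stop when it equals $D$. ∎

**The multiplicities.** Orient $P_{i,p}$ from column $0$ to column $L-1$ if $i$ is odd, and the other way if $i$ is even. Its nodes, in this order, receive the *heights* $iL,\dots,iL+L-1$.

Let $f_1,\dots,f_k$ be an instance of pointer chasing. The *successor* of a node is the next node on its path. For $1\le i\le k$, the successor of the last node of $P_{i-1,p}$ is the first node of $P_{i,f_i(p)}$. These two nodes are adjacent: both lie in column $0$ if $i$ is odd, and both lie in column $L-1$ if $i$ is even.

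Put $W=12n\ell$. The edge from a node of height $\eta$ to its successor has multiplicity $W^{\eta+1}$. All other edges have multiplicity $1$. Our family consists of these multigraphs, over all choices of $f_1,\dots,f_k$. The source of the walk is the first node of $P_{0,1}$.

**Claim 5.2.** *With probability at least $11/12$, the walk of length $\ell$ ends on $P_{k,Z_k}$.*

*Proof.* Apart from its successor, a node of height $\eta$ has fewer than $n$ neighbors. Each is joined to it by at most $W^\eta$ edges. A step therefore misses the successor with probability at most $n/W=1/(12\ell)$.

If no step misses, the walk follows $P_{0,Z_0},P_{1,Z_1},\dots$ and stops at height $\ell$. Since $kL\le\ell<(k+1)L$, it stops on $P_{k,Z_k}$. ∎

**Claim 5.3.** *There is a $(T,\Delta)$-moat of leakage at most $2Thd$ in which $X_0$ contains column $0$ and $Y_0$ contains column $L-1$. All its leaks are on tree edges.*

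*Proof.* Let $X_\tau$ contain the columns $0,\dots,\tau$, the leaves $0,\dots,\tau$ of the left tree with their ancestors, and the spare nodes. Define $Y_\tau$ symmetrically. Every path from $X_T$ to $Y_T$ crosses the $\Delta$ middle columns, so this is a moat.

An edge from $X_{\tau-1}$ to $V\setminus X_\tau$ must join a tree node to one of its children. That node has a descendant leaf before leaf $\tau$ and another after it. It is therefore one of the $h$ proper ancestors of leaf $\tau$. Hence there are at most $hd$ such edges in each round. The same count holds for $Y$. ∎

*Proof of Theorem 1.2.* Suppose a quantum algorithm solves one of the three versions on our family with error at most $1/2$, in at most $\sqrt{\ell D}/10\le T/2$ rounds.

In each version, a correct output tells some node the identifier of the destination. Let every node that has such an identifier announce it, and flood the smallest announcement for $D\le T/2$ more rounds. The underlying graph is fixed, so an identifier determines its path. By Claim 5.2, both $s$ and $t$ then output $Z_k$ with probability at least $11/12-1/2=5/12$. The total time is at most $T$.

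Only the inputs of column $0$ depend on Alice's functions, and only those of column $L-1$ depend on Bob's. Give every clique edge the largest bandwidth it has in any member of the family. The algorithm then runs on one fixed network, and Claim 5.3 is unaffected.

By Theorem 2.5 and (4), we obtain a Server protocol with $k-1$ phases and cost at most $C$. In it, each player outputs $Z_k$ with probability at least $5/12$. But Theorem 4.1 bounds this probability, for one of the players, by

$$\frac{(1+\sqrt{2kC})^2}{w}\le\frac{8kC}{32kC}=\frac14 .$$

This contradiction proves the theorem. ∎

## 6 Conclusion

We have shown that the rendezvous number governs bounded-round simulation on every undirected network, up to a logarithmic factor in time and for polynomially bounded communication. The simulation theorem of [14] is one case of this, and a single maximum flow computation shows what the method can give on any other network. The same cuts work in quantum networks, where they yield the $\Omega(\sqrt{\ell D})$ bound for random walks on multigraphs.

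Three questions are not settled here. First, we do not know whether the factor $\log n$ in Theorem 1.1(b) is necessary. Second, our converse is classical, and we have not shown that Theorem 2.5 is optimal for quantum protocols. Third, Theorem 1.2 stops near $\ell=\sqrt n$, because the proof of Theorem 4.1 pays for an error at every pointer. Lemma 3.1 avoids this loss classically by allowing some pointers to be found by luck. A quantum Server-model analogue of that lemma would be a natural approach to both of the last two questions.
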